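# A short proof of the regret and violation bounds for distributed online constrained convex optimization with event-triggered communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the distributed event-triggered online primal–dual algorithm of Zhang, Yi, Li, Cao, Chai and Yang. We give a short, self-contained proof of their dynamic network regret and network cumulative constraint violation bounds, under the original assumptions. The projection step, expanded around the decision of each neighbor, produces a negative term that absorbs both the movement of the agents and their disagreement. No convergence result for consensus is therefore needed. The event-triggering error is used only once, and the two bounds follow from one inequality at two values of a scalar parameter.

**Keywords:** Cumulative constraint violation, dynamic regret, event-triggered communication, online convex optimization

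## 1. Introduction

In online convex optimization, each decision is made before its loss function is known, and performance is measured by regret against a static or moving benchmark [3]. To avoid projecting onto a complicated feasible set, the authors of [4] let inequality constraints be violated and bound the total violation. The authors of [5] trade regret against violation through time-varying step-sizes, and the authors of [6] clip the constraints so that violations cannot cancel. Time-varying constraints are treated in [7].

For a network of agents with private time-varying constraints, the authors of [2] analyze a primal–dual algorithm over a time-varying directed graph. The authors of [1] combine it with event-triggered communication, which was used in [8] for problems without inequality constraints, and bound its dynamic network regret and network cumulative constraint violation. The same rates are obtained with two-point bandit feedback in [9]. A different algorithm achieves smaller violation under Slater's condition [10].

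Note that the proof in [1] is long, although it imports three lemmas from [2]. It controls the disagreement among agents through the geometric convergence of products of mixing matrices, and it carries the triggering error through all the resulting sums. It then derives weighted versions of these estimates for the violation. We know of no shorter proof in the literature.

This paper makes three contributions.

- We replace the consensus analysis by the triangle inequality. Let $d_t$ be the largest distance from a new decision to an old decision of the same agent or of an in-neighbor. Movement and disagreement together cost a multiple of $\sum_t d_t$ (Lemma 1), while the projection step gains a multiple of $\sum_t d_t^2/\alpha_{t+1}$, where $\alpha_t$ is the step-size (Lemma 3). Completing one square eliminates $d_t$.

- We bound regret plus $\lambda$ times violation, for every scalar $\lambda\ge0$ (Lemma 4). This gives Theorem 1, the main theorem of [1], at full strength. The only facts used without proof are elementary properties of subgradients and Euclidean projections.

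- The same lemma gives the corollaries and the second theorem of [1]. All bounds hold for each individual agent as well as for the network average.

Several ingredients are known. That averaging dissipates a quadratic function by squared differences between agents is the basis of [11, Lemma 1], and is used for projected consensus in [12]. Averaging is written as a minimization of distances to all neighbors in [13]. Absorbing movement by a negative square appears in [7] and [2]. Our dual estimate is essentially a summed form of [2, Lemma 5], and we prove it in full. Optimizing over a free multiplier goes back at least to [4], and the path-length argument to [3]. What we add is the use of the neighbor-wise negative term to pay directly for the disagreement, together with the resulting one-pass proof.

Section 2 states the problem, Section 3 recalls the algorithm and the metrics, Section 4 gives the results, and Section 5 concludes. The proofs are in the appendices. Since the algorithm is unchanged, we refer to [1] for simulations.

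**Notations:** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces, and $\mathbf 0$ and $\mathbf 1$ are the vectors of zeros and ones. The projection onto a closed convex set $\mathbb X$ is $\mathcal P_{\mathbb X}$, and $[\cdot]_+$ is the componentwise positive part. A subgradient of $f$ at $x$ is written $\partial f(x)$. For a vector function $g$, the columns of $\partial g(x)$ are subgradients of its components. Setting to zero the columns whose components are negative at $x$ gives $\partial[g(x)]_+$. Its columns are subgradients of the components of $[g]_+$, and $\|\partial[g(x)]_+\|\le\|\partial g(x)\|$.

## 2. Problem formulation and motivation

At iteration $t$, each agent $i\in[n]$ chooses $x_{i,t}\in\mathbb X\subseteq\mathbb R^p$. It then learns its own loss $f_{i,t}:\mathbb X\to\mathbb R$ and constraint function $g_{i,t}:\mathbb X\to\mathbb R^{m_i}$. The global loss is $f_t=\frac1n\sum_i f_{i,t}$. The global constraint function $g_t$ stacks $g_{1,t},\dots,g_{n,t}$ and has $m=\sum_i m_i$ components. Benchmarks are taken from

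$$\mathcal X_T=\{(y_1,\dots,y_T)\in\mathbb X^T:\ g_t(y_t)\le\mathbf 0\text{ for all }t\in[T]\}.$$

As in [1], we assume throughout that $\mathcal X_T$ contains a constant sequence.

The agents communicate over directed graphs $([n],\mathcal E_t)$, where $(j,i)\in\mathcal E_t$ means that $i$ can hear $j$. The mixing matrix satisfies $[W_t]_{ij}>0$ when $(j,i)\in\mathcal E_t$ or $i=j$, and its other entries are zero. We keep the hypotheses of [1].

**Assumption 1.** The set $\mathbb X$ is closed and convex. Each $f_{i,t}$ and each component of $g_{i,t}$ is convex and has a subgradient at every point of $\mathbb X$. There are positive constants $R,F_1,F_2$ such that, for all $i,t$ and all $x,y\in\mathbb X$,

$$\|x\|\le R,\qquad |f_{i,t}(x)-f_{i,t}(y)|\le F_1,\qquad \|g_{i,t}(x)\|\le F_1,$$
$$\|\partial f_{i,t}(x)\|\le F_2,\qquad \|\partial g_{i,t}(x)\|\le F_2 .$$

**Assumption 2.** Each $W_t$ is doubly stochastic, and its positive entries are at least a fixed $w\in(0,1)$. For some integer $B\ge1$ and every $t$, the graph $([n],\mathcal E_t\cup\dots\cup\mathcal E_{t+B-1})$ is strongly connected.

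Our motivation is the following identity. If $z=\sum_j[W_t]_{ij}u_j$, then for every $x$,

$$\sum_j[W_t]_{ij}\|x-u_j\|^2=\|x-z\|^2+\sum_j[W_t]_{ij}\|u_j-z\|^2 .$$

When $x$ results from a projected subgradient step at $z$, the whole left side is available as a negative term in the regret bound. The analysis in [1], following [2], keeps only $\|x-z\|^2$. The discarded sum measures the local disagreement, which must then be recovered by other means. We keep the whole left side.

## 3. Distributed event-triggered online primal–dual algorithm

### 3.1. Algorithm description

Agent $i$ holds a decision $x_{i,t}$, its latest broadcast $\hat x_{i,t}$, and a dual variable $q_{i,t}\ge\mathbf 0$.

**Algorithm 1** (from [1]). The inputs are positive non-increasing sequences $\{\alpha_t\},\{\beta_t\},\{\gamma_t\}$ and thresholds $\{\tau_t\}$. Start from $\hat x_{i,1}=x_{i,1}\in\mathbb X$ and $q_{i,1}=\mathbf 0$, and broadcast $\hat x_{i,1}$. For $t=1,2,\dots$, agent $i$ sets $J_{i,t}=\partial[g_{i,t}(x_{i,t})]_+$ and computes

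$$
\begin{aligned}
z_{i,t+1}&=\textstyle\sum_{j}[W_t]_{ij}\hat x_{j,t},\\
\omega_{i,t+1}&=\partial f_{i,t}(x_{i,t})+J_{i,t}\,q_{i,t},\\
x_{i,t+1}&=\mathcal P_{\mathbb X}(z_{i,t+1}-\alpha_{t+1}\omega_{i,t+1}),\\
b_{i,t+1}&=[g_{i,t}(x_{i,t})]_++J_{i,t}^{\top}(x_{i,t+1}-x_{i,t}),\\
q_{i,t+1}&=[(1-\beta_{t+1}\gamma_{t+1})q_{i,t}+\gamma_{t+1}b_{i,t+1}]_+ .
\end{aligned}
$$

If $\|x_{i,t+1}-\hat x_{i,t}\|\ge\tau_{t+1}$, it broadcasts $\hat x_{i,t+1}=x_{i,t+1}$. Otherwise it stays silent and $\hat x_{i,t+1}=\hat x_{i,t}$.

The algorithm in [1] takes a positive non-increasing threshold sequence as input. We also allow zero thresholds.

**Assumption 3.** The thresholds satisfy $\tau_1\ge\tau_2\ge\dots\ge0$.

The only property of the triggering rule that we need is

$$\|\hat x_{i,t}-x_{i,t}\|\le\tau_t.\tag{1}$$

Indeed, the left side vanishes when agent $i$ broadcasts, and it is less than $\tau_t$ when the agent stays silent.

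### 3.2. Performance metrics

For a benchmark $y_{[T]}=(y_1,\dots,y_T)$, the network regret and the network cumulative constraint violation are

$$\text{Net-Reg}(y_{[T]})=\frac1n\sum_{k=1}^n\sum_{t=1}^T\big(f_t(x_{k,t})-f_t(y_t)\big),\qquad
\text{Net-CCV}=\frac1n\sum_{k=1}^n\sum_{t=1}^T\|[g_t(x_{k,t})]_+\| .$$

The path-length of the benchmark is $P_T=\sum_{t=1}^{T-1}\|y_{t+1}-y_t\|$. Static regret is the case $P_T=0$.

## 4. Performance analysis

We begin with the main result, in which the primal step-size is determined by the thresholds.

**Theorem 1** ([1, Theorem 1]). *Under Assumptions 1–3, fix $\kappa\in(0,1)$, let $\Psi_t=\sum_{s=1}^t\tau_s$ with $\tau_1>0$, and run Algorithm 1 with*

$$\alpha_t=\sqrt{\Psi_t/t},\qquad\beta_t=t^{-\kappa},\qquad\gamma_t=t^{\kappa-1}.$$

*For all $T\ge1$ and all $y_{[T]}\in\mathcal X_T$,*

$$\text{Net-Reg}(y_{[T]})=\mathcal O\big(T^\kappa+\sqrt{\Psi_TT}+\sqrt{T/\Psi_T}\,P_T\big),\tag{2}$$

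$$\text{Net-CCV}=\mathcal O\big(T^{1-\kappa/2}+\sqrt[4]{\Psi_TT^3}\big).\tag{3}$$

*The implied constants depend only on $n,m,R,F_1,F_2,w,B,\kappa$ and $\tau_1$.*

**Remark 1.** The proof forms no product of mixing matrices, does not track the average decision, and needs no bound on the dual variables. Connectivity is used only to join two agents by a path. The multiplier used to bound the violation is determined by one scalar, which depends only on the horizon and the parameter sequences. In [1] it is a vector built from the realized violations of each pair of agents.

**Remark 2.** Since the broadcasts enter only through (1), the results also cover quantized or otherwise perturbed messages with error at most $\tau_t$. Moreover, the proof of Lemma 4 treats each agent $k$ separately. Omitting the average over $k$ gives the same bounds for the regret and violation of every agent.

The two corollaries of [1] follow by inserting the order of $\Psi_T$ into (2) and (3).

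**Corollary 1.** *In the setting of Theorem 1, the following bounds hold for $T\ge2$.*

| $\tau_t$ | $\Psi_T$ | Net-Reg | Net-CCV |
|---|---|---|---|
| $t^{-\theta}$, $0<\theta<1$ | $\Theta(T^{1-\theta})$ | $\mathcal O(T^{\max\{\kappa,1-\theta/2\}}+T^{\theta/2}P_T)$ | $\mathcal O(T^{\max\{1-\kappa/2,\,1-\theta/4\}})$ |
| $t^{-1}$ | $\Theta(\log T)$ | $\mathcal O(T^\kappa+\sqrt{T\log T}+\sqrt{T/\log T}\,P_T)$ | $\mathcal O(T^{1-\kappa/2}+\sqrt[4]{T^3\log T})$ |
| $t^{-\theta}$, $\theta>1$, or $c^{-t}$, $c>1$ | $\Theta(1)$ | $\mathcal O(T^{\max\{\kappa,1/2\}}+\sqrt T\,P_T)$ | $\mathcal O(T^{\max\{1-\kappa/2,\,3/4\}})$ |

We next let the primal step-size be chosen independently of the thresholds.

**Theorem 2** (cf. [1, Theorem 2]). *Under Assumptions 1 and 2, fix $\theta_1,\theta_2\in(0,1)$, $\theta_3>\theta_1$, $\alpha_0>0$ and $\tau_0\ge0$, and run Algorithm 1 with*

$$\alpha_t=\alpha_0t^{-\theta_1},\qquad\beta_t=t^{-\theta_2},\qquad\gamma_t=t^{\theta_2-1},\qquad\tau_t=\tau_0t^{-\theta_3}.$$

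*Let $H_T$ be $T^{1+\theta_1-\theta_3}$, $1+\log T$ or $1$, according as $\theta_3$ is less than, equal to or greater than $1+\theta_1$. For all $T\ge1$ and all $y_{[T]}\in\mathcal X_T$,*

$$\text{Net-Reg}(y_{[T]})=\mathcal O\Big(\alpha_0T^{1-\theta_1}+T^{\theta_2}+\frac{\tau_0}{\alpha_0}H_T+\frac{T^{\theta_1}(1+P_T)}{\alpha_0}\Big),\tag{4}$$

$$\text{Net-CCV}=\mathcal O\big(\sqrt{\alpha_0}\,T^{1-\theta_1/2}+T^{1-\theta_2/2}\big).\tag{5}$$

**Remark 3.** The constant in (4) is independent of $\alpha_0$ and $\tau_0$. The constant in (5) depends on them only through a factor that is bounded in $T$ and tends to $1$. A factor of the same kind is present in the explicit estimates of [1]. The violation bound in [1] has a further nonnegative term involving $\tau_0$, of lower order in $T$, which does not arise here.

## 5. Conclusions

We have reproved the performance guarantees of [1] without any convergence theory for consensus. The negative term produced by averaging and projecting is large enough to pay for all network effects, and a scalar penalty parameter handles regret and violation together. It would be of interest to see whether the bandit analysis of [9] can be shortened in the same way.

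## Appendix A. Preliminary lemmas

In this appendix, Assumptions 1 and 2 hold and the parameters satisfy, for some $\kappa\in(0,1)$,

$$0<\alpha_t/2\le\alpha_{t+1}\le\alpha_t,\qquad\beta_t=t^{-\kappa},\qquad\gamma_t=t^{\kappa-1}.\tag{A.1}$$

Sums over $t$ run over $[T]$ unless shown otherwise, and sums over $i$ and $j$ run over $[n]$. We use the integral bound $\sum_tt^{-a}\le T^{1-a}/(1-a)$ for $0\le a<1$. Define

$$d_t=\max_{i,j:\ [W_t]_{ij}>0}\|x_{i,t+1}-x_{j,t}\|,\qquad D_t=\max_{i,j}\|x_{i,t}-x_{j,t}\| .$$

Since $[W_t]_{ii}>0$, no agent moves by more than $d_t$ at iteration $t$. We first show that $d_t$ also controls the disagreement $D_t$.

**Lemma 1.** $\ \sum_t(d_t+D_t)\le2RB+2nB\sum_td_t$.

*Proof.* If $(j,i)\in\mathcal E_s$ with $t\le s\le t+B-1$, then

$$\|x_{i,t}-x_{j,t}\|\le\|x_{i,t}-x_{i,s+1}\|+\|x_{i,s+1}-x_{j,s}\|+\|x_{j,s}-x_{j,t}\|\le2(d_t+\dots+d_s).$$

Any two agents are joined by a path of at most $n-1$ such edges, so

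$$D_t\le2(n-1)(d_t+\dots+d_{t+B-1}).$$

Use this for $t\le T-B+1$, and use $D_t\le2R$ for the fewer than $B$ remaining indices. Each $d_s$ occurs in at most $B$ windows, and $1+2(n-1)B\le2nB$. ∎

We then treat the dual update. Note that $\|b_{i,t+1}\|\le G:=F_1+2RF_2$.

**Lemma 2.** *For every $i$ and every $\mu\in\mathbb R^{m_i}$ with $\mu\ge\mathbf 0$,*

$$\sum_t\langle\mu-q_{i,t},b_{i,t+1}\rangle\le\frac{G^2T^\kappa}{\kappa}+\frac{\|\mu\|^2T^{1-\kappa}}{1-\kappa}.$$

*Proof.* Write $q,b,\beta,\gamma$ for $q_{i,t},b_{i,t+1},\beta_{t+1},\gamma_{t+1}$. The map $[\cdot]_+$ is nonexpansive and fixes $\mu$, so

$$\|q_{i,t+1}-\mu\|^2\le\|q-\mu\|^2+2\gamma\langle q-\mu,\,b-\beta q\rangle+2\gamma^2G^2+2\gamma^2\beta^2\|q\|^2 .$$

Substitute $2\langle q-\mu,q\rangle=\|q-\mu\|^2+\|q\|^2-\|\mu\|^2$. The coefficient of $\|q\|^2$ becomes $\beta\gamma(2\beta\gamma-1)$, which is nonpositive because $\beta\gamma=1/(t+1)$. Divide by $2\gamma$ and use $(1-\beta\gamma)/\gamma=t(t+1)^{-\kappa}\le1/\gamma_t$ to get

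$$\langle\mu-q,b\rangle\le\frac{\|q_{i,t}-\mu\|^2}{2\gamma_t}-\frac{\|q_{i,t+1}-\mu\|^2}{2\gamma_{t+1}}+G^2\gamma_{t+1}+\frac{\beta_{t+1}}2\|\mu\|^2 .$$

Since $q_{i,1}=\mathbf 0$ and $\gamma_1=1$, the sum over $t$ is at most $G^2\sum_t\gamma_t+\frac12\|\mu\|^2(1+\sum_t\beta_t)$. The integral bound finishes the proof. ∎

Next comes the primal update. This is the only place where event-triggering enters.

**Lemma 3.** *For all $y_1,\dots,y_T\in\mathbb X$,*

$$\frac1n\sum_t\sum_i\langle\omega_{i,t+1},x_{i,t+1}-y_t\rangle\le\frac{2R(R+P_T)}{\alpha_{T+1}}+\sum_t\frac{2R\tau_t}{\alpha_{t+1}}-\sum_t\frac{w\,d_t^2}{2n\alpha_{t+1}} .$$

*Proof.* The optimality condition of the projection, followed by (1), gives

$$
\begin{aligned}
\alpha_{t+1}\langle\omega_{i,t+1},x_{i,t+1}-y_t\rangle
&\le\langle z_{i,t+1}-x_{i,t+1},\,x_{i,t+1}-y_t\rangle\\
&\le2R\tau_t+\sum_j[W_t]_{ij}\langle x_{j,t}-x_{i,t+1},\,x_{i,t+1}-y_t\rangle\\
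&=2R\tau_t+\frac12\sum_j[W_t]_{ij}\big(\|x_{j,t}-y_t\|^2-\|x_{i,t+1}-y_t\|^2-\|x_{i,t+1}-x_{j,t}\|^2\big).
\end{aligned}
$$

Put $y_{T+1}=y_T$ and $V_t=\frac1{2n}\sum_i\|x_{i,t}-y_t\|^2\in[0,2R^2]$, and average over $i$. The three squares contribute as follows.

- The first contributes $V_t$, because the columns of $W_t$ sum to one.
- The second contributes at most $-V_{t+1}+2R\|y_{t+1}-y_t\|$, because the rows sum to one and $\frac12\|x_{i,t+1}-\cdot\|^2$ is $2R$-Lipschitz on $\mathbb X$.
- The third contributes at most $-wd_t^2/(2n)$, as one sees by keeping only a pair $(i,j)$ that attains $d_t$.

Now divide by $\alpha_{t+1}$ and sum over $t$. Since $\{\alpha_t\}$ is non-increasing, the benchmark increments add up to at most $2RP_T/\alpha_{T+1}$, and

$$\sum_t\frac{V_t-V_{t+1}}{\alpha_{t+1}}\le\frac{V_1}{\alpha_2}+\sum_{t=2}^TV_t\Big(\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\Big)\le\frac{2R^2}{\alpha_{T+1}} .\qquad∎$$

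Finally, we add the three estimates. Set

$$U_T=T^\kappa+\frac1{\alpha_T}+\sum_t\Big(\alpha_t+\frac{\tau_t}{\alpha_t}\Big),\qquad S_T=T^{1-\kappa}+\sum_t\alpha_t .$$

**Lemma 4.** *There is a constant $C$, depending only on $n,m,R,F_1,F_2,w,B,\kappa$, such that for all $y_{[T]}\in\mathcal X_T$ and all $\lambda\ge0$,*

$$\text{Net-Reg}(y_{[T]})+\lambda\,\text{Net-CCV}\le C\big(U_T+P_T/\alpha_T+\lambda^2S_T\big).\tag{A.2}$$

*Consequently,*

$$\text{Net-Reg}(y_{[T]})\le C(U_T+P_T/\alpha_T),\qquad\text{Net-CCV}\le2C\sqrt{(T+U_T)S_T}.\tag{A.3}$$

*Proof.* Let $\mu_i=n\lambda\mathbf 1\in\mathbb R^{m_i}$, and define the penalized losses $\phi_{i,t}=f_{i,t}+\langle\mu_i,[g_{i,t}]_+\rangle$. At every $x\in\mathbb X$, the subgradient $\partial f_{i,t}(x)+\partial[g_{i,t}(x)]_+\mu_i$ has norm at most $L:=F_2(1+n\sqrt m\,\lambda)$. Hence $\phi_{i,t}$ is $L$-Lipschitz on $\mathbb X$. Since the $1$-norm dominates the Euclidean norm and $y_t$ is feasible,

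$$\frac1n\sum_i\phi_{i,t}(x)\ge f_t(x)+\lambda\|[g_t(x)]_+\|,\qquad\phi_{i,t}(y_t)=f_{i,t}(y_t).\tag{A.4}$$

The vector $\omega_{i,t+1}$ is a subgradient at $x_{i,t}$ of the convex function $f_{i,t}+\langle q_{i,t},[g_{i,t}]_+\rangle$, which also takes the value $f_{i,t}(y_t)$ at $y_t$. Therefore

$$
\begin{aligned}
\phi_{i,t}(x_{i,t})-\phi_{i,t}(y_t)
&\le\langle\omega_{i,t+1},x_{i,t}-y_t\rangle+\langle\mu_i-q_{i,t},[g_{i,t}(x_{i,t})]_+\rangle\\
&=\langle\omega_{i,t+1},x_{i,t+1}-y_t\rangle+\langle\mu_i-q_{i,t},b_{i,t+1}\rangle\\
&\quad+\langle\partial f_{i,t}(x_{i,t})+J_{i,t}\mu_i,\ x_{i,t}-x_{i,t+1}\rangle,
\end{aligned}
$$

where the equality uses the definitions of $\omega_{i,t+1}$ and $b_{i,t+1}$. The last term is at most $Ld_t$. For any agent $k$, replacing $x_{i,t}$ by $x_{k,t}$ on the left costs at most $LD_t$. Average over $i$ and $k$, sum over $t$, and use (A.4):

$$\text{Net-Reg}(y_{[T]})+\lambda\,\text{Net-CCV}\le\frac1n\sum_t\sum_i\Big(\langle\omega_{i,t+1},x_{i,t+1}-y_t\rangle+\langle\mu_i-q_{i,t},b_{i,t+1}\rangle\Big)+L\sum_t(d_t+D_t).$$

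Apply Lemmas 3, 2 and 1 to the three terms on the right. Completing the square eliminates $d_t$:

$$2nBL\,d_t-\frac{w\,d_t^2}{2n\alpha_{t+1}}\le\frac{2n^3B^2L^2}{w}\,\alpha_{t+1}.$$

By (A.1), the left side of (A.2) is thus at most

$$\frac{4R(R+P_T)}{\alpha_T}+4R\sum_t\frac{\tau_t}{\alpha_t}+\frac{G^2T^\kappa}\kappa+\frac{nm\lambda^2T^{1-\kappa}}{1-\kappa}+2RBL+\frac{2n^3B^2L^2}{w}\sum_t\alpha_t .$$

Both $L$ and $L^2$ are at most a constant times $1+\lambda^2$, and both $U_T$ and $S_T$ are at least $1+\sum_t\alpha_t$. This proves (A.2), where we may take $C\ge F_1$.

The choice $\lambda=0$ gives the first bound in (A.3). For the second, take a constant benchmark in $\mathcal X_T$. Then $P_T=0$ and $\text{Net-Reg}(y_{[T]})\ge-F_1T$, so

$$\lambda\,\text{Net-CCV}\le C(T+U_T+\lambda^2S_T).$$

Choose $\lambda=\sqrt{(T+U_T)/S_T}$. ∎

## Appendix B. Proof of Theorem 1

The number $\alpha_t^2=\Psi_t/t$ is the running mean of a non-increasing sequence. Hence it is non-increasing, and $\tau_t\le\alpha_t^2$. Also $\alpha_{t+1}^2\ge\Psi_t/(t+1)\ge\alpha_t^2/2$, so (A.1) holds. Moreover,

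$$\sum_t\frac{\tau_t}{\alpha_t}\le\sum_t\alpha_t\le2\sqrt{\Psi_TT},\qquad\frac1{\alpha_T}=\sqrt{\frac T{\Psi_T}}\le\frac{\sqrt{\Psi_TT}}{\tau_1}.$$

It follows that

$$U_T\le T^\kappa+(4+1/\tau_1)\sqrt{\Psi_TT},\qquad S_T\le T^{1-\kappa}+2\sqrt{\Psi_TT}.$$

The first bound in (A.3) now gives (2). Since $\Psi_T\le\tau_1T$, we have $U_T=\mathcal O(T)$. The second bound in (A.3) therefore gives $\text{Net-CCV}=\mathcal O(\sqrt{TS_T})$, which yields (3). ∎

## Appendix C. Proof of Theorem 2

Condition (A.1) holds with $\kappa=\theta_2$. Since $\sum_tt^{\theta_1-\theta_3}=\mathcal O(H_T)$, we have

$$U_T=\mathcal O\Big(T^{\theta_2}+\frac{T^{\theta_1}}{\alpha_0}+\alpha_0T^{1-\theta_1}+\frac{\tau_0}{\alpha_0}H_T\Big),\qquad S_T=\mathcal O\big(T^{1-\theta_2}+\alpha_0T^{1-\theta_1}\big),$$

with constants depending only on $\theta_1$ and $\theta_3$. The first bound in (A.3) gives (4). The second reads

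$$\text{Net-CCV}\le2C\sqrt{1+U_T/T}\,\sqrt{TS_T}.$$

Because $\theta_3>\theta_1$ and $\theta_1,\theta_2\in(0,1)$, the ratio $U_T/T$ tends to zero and is therefore bounded. This gives (5), with $\sqrt{1+U_T/T}$ as the factor mentioned in Remark 3. ∎
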